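# The Price of Greed in Convex Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much accuracy is lost when a sparse convex combination is built greedily, one element at a time, instead of being chosen optimally. In $L_p$, $1<p<\infty$, the two methods are known to have the same worst-case order. We find the exact asymptotic constant of the greedy method and show that it exceeds the constant of optimal approximation for every $p\ne2$. The ratio tends to $2$ as $p\to1$ and to $\sqrt e$ as $p\to\infty$.

More generally, the greedy constant of a Bochner space $L_t(Y)$ equals the smoothness constant of $Y$. In an arbitrary Banach space, the worst-case greedy error is determined up to absolute factors by the modulus of smoothness.

The main tool is the construction of a fixed set on which the rescaled greedy residuals follow a prescribed stationary process.

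*AMS classification:* 41A25, 41A44, 46B09, 46B20

*Key words and phrases:* convex combination, greedy approximation, best constant, modulus of smoothness

## 1. Introduction

Let $S$ be a bounded subset of a real Banach space $X$, and let $f$ lie in its closed convex hull. One may approximate $f$ by the best convex combination of $n$ elements of $S$. One may also add elements one at a time, never revising earlier choices. In Hilbert space the second method costs nothing in the worst case, by the results of Maurey (Pisier 1981), Jones (1992), and Barron (1993).

Donahue, Gurvits, Darken, and Sontag (1997) proved that in $L_p$ the two methods still have the same worst-case order. Their incremental bound, however, carries a larger constant. We ask whether this loss is real, and if so, exactly how large it is.

After translating and scaling, we may assume that $f=0$ and that $S$ lies in the closed unit ball. We call $S$ *normalized* if it lies in that ball and $0\in\overline{\mathrm{co}}\,S$. Throughout, $1<t\le2$ and $q=t/(t-1)$. In $L_p$ we take $t=\min(p,2)$, so that the common order of the two methods is $n^{-1/q}$.

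### 1.1. Optimal Approximants

Write $\|\mathrm{co}_nS\|$ for the infimum of the norms of convex combinations of $n$ elements of $S$. Put

$$\alpha_p=1\quad(1<p\le2),\qquad \alpha_p=(E|N|^p)^{1/p}\quad(p\ge2),$$

where $N$ is a standard normal variable. We shall verify that $\alpha_p$ is the largest value of $\limsup n^{1/q}\|\mathrm{co}_nS\|$ over normalized subsets of $L_p$.

### 1.2. Greedy Approximants

A sequence $(f_n)$ is *greedy* if $f_1\in S$ and $f_{n+1}$ has least norm in the union of the segments $[f_n,g]$, $g\in S$. It is *$\varepsilon$-greedy* if $f_{n+1}$ lies in that union and its norm is within $\varepsilon_n>0$ of the infimum. Our lower bounds use greedy sequences, so they apply to every schedule $(\varepsilon_n)$.

A *peak functional* for $x\neq0$ is a functional $F_x$ of norm one with $F_x(x)=\|x\|$. The space is *smooth* if $F_x$ is always unique. For smooth $X$, the *smoothness constant* $\beta_t(X)\in[1,\infty]$ is the least $\beta$ such that

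$$\|x+y\|^t\le\|x\|^t+t\|x\|^{t-1}F_x(y)+\beta^t\|y\|^t\qquad(x,y\in X).\tag{1.1}$$

The middle term is read as zero if $x=0$.

Iterating (1.1) gives $\|f_n\|\le\beta_t(X)n^{-1/q}$. Our main result is that this constant is exact in $L_p$, and in $L_t([0,1];Y)$ for every smooth $Y$. It is approached by a single greedy sequence on a single set $S$, even when the target is a finite convex combination of elements of $S$. For $L_p$ its value is

$$\beta_p=\begin{cases}\displaystyle\max_{0\le s\le1}\big[(1-s)^p-s^p+ps^{p-1}\big]^{1/p},&1<p\le2,\\[2mm] \sqrt{p-1},&p\ge2.\end{cases}\tag{1.2}$$

**Table 1.** Exact asymptotic constants in $L_p$. The last row is the incremental bound of (Donahue et al. 1997).

| $p$ | $\to1$ | $3/2$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|
| optimal, $\alpha_p$ | 1 | 1 | 1 | 1.316 | $\sim\sqrt{p/e}$ |
| greedy, $\beta_p$ | 2 | 1.195 | 1 | 1.732 | $\sim\sqrt p$ |
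| ratio | 2 | 1.195 | 1 | 1.316 | $\sqrt e$ |
| earlier bound | 2 | 1.587 | 1.414 | 2.449 | $\sim\sqrt{2p}$ |

### 1.3. Connections to Earlier Work

Upper bounds for many greedy schemes in uniformly smooth spaces are collected in (Temlyakov 2011). Ivanov (2021) gave a bound for a general modulus of smoothness, of the order appearing in Theorem 3.1 below.

For $p\ge2$ the subject is also known as the approximate Carathéodory problem. The order $\sqrt{p/n}$ is achieved by sampling (Barman 2015), by mirror descent (Mirrokni et al. 2017), and by the Frank–Wolfe method (Combettes and Pokutta 2023). Mirrokni et al. show that this order is sharp, and Reis and Rothvoss (2022) improve it in low dimension. The lower bounds in this literature, like those of Donahue et al., hold for all $n$-term approximants. They therefore cannot detect a loss due to greed. To our knowledge, the exact greedy constant was not known for any $p\ne2$.

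The constants (1.2) themselves are known as smoothness constants. For $p\ge2$ see (Ball, Carlen, and Lieb 1994). For $p<2$, Pinelis (2015) found $\beta_p^p$ as the best constant in a martingale inequality, with highly skewed near-extremizers. Skewed variables appear in our construction as well.

We borrow two further ideas. Zigzagging as a cause of slow convergence goes back to Canon and Cullum (1968). Prescribing the residuals first, and reading the dictionary off their differences, is a device used in lower bounds for matching pursuit in Hilbert space (Livshitz and Temlyakov 2003; Klusowski and Siegel 2023).

### 1.4. Contents of the Paper

Section 2 treats optimal approximants. Section 3 finds the order of the worst-case greedy error in every Banach space (Theorem 3.1) and proves the upper bound with constant $\beta_t(X)$. Section 4 contains the main result, the matching lower bound (Theorem 4.1). Appendix A shows why the result of Section 2 must be stated asymptotically.

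## 2. Optimal Approximants

The numbers $\alpha_p$ appear in (Donahue et al. 1997, Corollary 2.6) as constants valid for every $n$. The argument there uses the Rademacher constant for summands that need not be symmetric, and for $p<2$ the stated bound can fail (Appendix A). We therefore prove the asymptotic statement needed for our comparison.

**Theorem 2.1.** *Let $1<p<\infty$. Every normalized $S\subset L_p[0,1]$ satisfies*
$$\limsup_{n\to\infty}n^{1/q}\|\mathrm{co}_nS\|\le\alpha_p,$$
*and equality holds for some $S$.*

**Proof.** For a real random variable $U$, write $U^\circ=U-EU$, and let $\Sigma U$ be a sum of $n$ independent copies of $U$.

Choose finitely valued random elements $g^{(k)}$ of $S$ with means $m_k\to0$. Set
$$\sigma_k(\omega)^p=E|g^{(k)}(\omega)-m_k(\omega)|^p,\qquad d\nu_k=\sigma_k^p\,d\omega .$$
The mass of $\nu_k$ is at most $(1+\|m_k\|)^p$. Where $\sigma_k(\omega)>0$, put $\zeta=(g^{(k)}(\omega)-m_k(\omega))/\sigma_k(\omega)$, so that $E\zeta=0$ and $E|\zeta|^p=1$. Sampling $n$ copies of $g^{(k)}$ gives

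$$n\|\mathrm{co}_nS\|\le n\|m_k\|+\Big(\int E|\Sigma\zeta|^p\,d\nu_k\Big)^{1/p}.\tag{2.3}$$

This settles $p=2$.

Let $p>2$. Split $\zeta=U^\circ+V^\circ$, where $U=\zeta1_{\{|\zeta|\le T\}}$ and $V=\zeta-U$. Since $EV^2\le T^{2-p}$, the inequality of Rosenthal (1970) gives
$$\|\Sigma V^\circ\|_p\le C_p\big(\sqrt n\,\|V^\circ\|_2+n^{1/p}\|V^\circ\|_p\big)\le C_p\big(\sqrt n\,T^{1-p/2}+2n^{1/p}\big).$$
The variable $U^\circ$ is bounded by $2T$ and has variance at most one. Uniformly over such variables, $\|\Sigma U^\circ\|_p\le(\alpha_p+o(1))\sqrt n$. Indeed, the central limit theorem for triangular arrays applies along any sequence with convergent variances, and Hoeffding's inequality gives uniform integrability. Let $k$, $n$, and $T$ tend to infinity, in that order.

Let $p<2$. After passing to a subsequence, the limits
$$\tau(T)=\lim_k\int E|\zeta|^p1_{\{|\zeta|>T\}}\,d\nu_k$$
exist for all positive integers $T$. They decrease to some $\tau_\infty\le1$. For integers $T<R$, split $\zeta=U+V+W$ according as $|\zeta|\le T$, $T<|\zeta|\le R$, or $|\zeta|>R$. We have $\|\Sigma U^\circ\|_p\le T\sqrt n$. By (von Bahr and Esseen 1965), $E|\Sigma V^\circ|^p\le2nE|V^\circ|^p$.

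For the last piece, $|EW|\le R^{1-p}$ and $P(W\ne0)\le R^{-p}$. If $J$ of the copies $W_i$ are nonzero, then $|\Sigma W|^p\le J\sum|W_i|^p$. Hence
$$E|\Sigma W|^p\le n(1+nR^{-p})E|W|^p .$$
Insert these estimates in (2.3), and let first $k$ and then $R$ tend to infinity. The result is
$$n\|\mathrm{co}_nS\|\le T\sqrt n+4n^{1/p}(\tau(T)-\tau_\infty)^{1/p}+n^{1/p}\tau_\infty^{1/p}.$$
Divide by $n^{1/p}$, and let $n$ and then $T$ tend to infinity.

For equality, take a sequence of disjointly supported unit vectors if $p\le2$, and the Rademacher functions if $p\ge2$. By symmetry and convexity, the best $n$-term approximant is an average of $n$ distinct elements. Its norm is $n^{-1/q}$ in the first case and $(\alpha_p+o(1))n^{-1/2}$ in the second. □

## 3. Greedy Approximants

Let $G_X(n)$ be the supremum of $\|f_n\|$ over all normalized $S\subset X$ and all greedy sequences. We first determine the order of $G_X(n)$, and then turn to constants.

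### 3.1. The Rate in an Arbitrary Banach Space

Assume $\dim X\ge2$. The modulus of smoothness
$$\rho(u)=\sup_{\|x\|=\|y\|=1}\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1$$
is convex and satisfies $\sqrt{1+u^2}-1\le\rho(u)\le u$ (Lindenstrauss 1963). Define $u_n$ by $\rho(u_n)=1/n$. Then $1/n\le u_n\le\sqrt3$.

The upper bound below is a version of the known estimates mentioned in Sect. 1.3. The new point is that it can be reversed in each individual space.

**Theorem 3.1.** *For every Banach space $X$ of dimension at least two and every $n$,*
$$\frac1{200\,nu_n}\le G_X(n)\le\frac8{nu_n}.$$
*Sets of three points suffice for the lower bound.*

**Proof.** The definition of $\rho$ gives
$$\|f+h\|\le\|f\|+F_f(h)+2\|f\|\rho(\|h\|/\|f\|).$$
Put $a_k=\|f_k\|$, and apply this with $f=f_k$ and $h=\frac12a_ku_n(g-f_k)$. Since $\inf_{g\in S}F_{f_k}(g)\le0$, we obtain
$$a_{k+1}\le a_k(1-a_ku_n/2+2/n).$$
Suppose $a_n>8/(nu_n)$. The same then holds for $a_k$, $k<n$, so that $a_{k+1}\le a_k(1-a_ku_n/4)$ and $1/a_{k+1}\ge1/a_k+u_n/4$. This gives $a_n\le4/(nu_n)$, a contradiction.

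For the lower bound, let $u=\min(u_n,1/4)$ and $r=\rho(u)/(6u)$. Choose unit vectors $x,y$ with
$$\delta:=\tfrac12(\|x+uy\|+\|x-uy\|)-1>\tfrac56\rho(u).$$
Write the unit vectors $(x\pm uy)/\|x\pm uy\|$ as $m\pm d$. Both are within $2u$ of $x$, so $\|d\|\le2u$.

The convex function $\psi(s)=\|m+sd\|$ equals $1$ at $\pm1$ and is at least $1/2$ on $[-1,1]$. It takes the value $1/(1+\delta)$ there, because $x/(1+\delta)$ lies on $[m-d,m+d]$. As $\delta\le1/4$, convexity yields

$$\psi(s)\ge1+\theta(|s|-1)\quad(|s|\ge1),\qquad\text{where }\theta=2\delta/5>2ur.\tag{3.4}$$

Take $S=\{rm,\pm d/(2u)\}$ and $f_1=rm$. We claim that every greedy sequence has the form $f_k=b_k(m+s_kd)$, with
$$|s_k|\le1,\qquad 1/r\le1/b_k\le1/r+4u(k-1).$$
A step toward $rm$ preserves these conditions. A step from $b(m+sd)$ toward $d/(2u)$ leads to $b'(m+s'd)$, where $s'\ge s$ and $1/b'=1/b+2u(s'-s)$.

Let $A\ge1/r$ be the value of $1/b'$ at $s'=1$. The norm of that point is $1/A$. By (3.4), the norm at $s'=1+v$, $v>0$, is at least
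$$\frac{1+\theta v}{A+2uv}>\frac1A .$$
The strict inequality persists at the endpoint $v=\infty$. A greedy step therefore has $s'\le1$, and increases $1/b$ by at most $4u$. Steps toward $-d/(2u)$ are symmetric, so the claim holds.

Since $n\le1/\rho(u)$, it follows that $\|f_n\|\ge b_n/2\ge\rho(u)/(20u)$. If $u=u_n$, this is $1/(20nu_n)$. If $u=1/4$, it exceeds $1/200$, while $nu_n\ge1$. □

**Corollary 3.2.** *We have $G_X(n)\to0$ if and only if $X$ is uniformly smooth, that is, $\rho(u)=o(u)$. We have $G_X(n)=O(n^{-1/q})$ if and only if $\rho(u)=O(u^t)$.*

Thus the smoothness hypothesis of (Donahue et al. 1997, Theorem 3.7) is necessary for a bound that depends on $S$ only through its radius about the target. Rademacher type cannot replace it. In the nonreflexive space of type 2 constructed by James (1978), optimal approximants have rate $n^{-1/2}$. Yet $G_X(n)\not\to0$ under every equivalent norm, because uniformly smooth spaces are reflexive.

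### 3.2. Bounds in Terms of the Smoothness Constant

**Proposition 3.3.** *Let $X$ be smooth, with $\beta=\beta_t(X)<\infty$, and let $S$ be normalized. Every greedy sequence satisfies $\|f_n\|\le\beta n^{-1/q}$. If $\varepsilon_n=o(n^{-1-1/q})$, every $\varepsilon$-greedy sequence satisfies $\limsup n^{1/q}\|f_n\|\le\beta$.*

**Proof.** Let $a=\|f_n\|>0$. Apply (1.1) with $x=(1-\lambda)f_n$ and $y=\lambda g$, and use $\inf_SF_{f_n}\le0$. The infimum of the norms available at the next step is at most
$$T(a):=\min_{0\le\lambda\le1}\big((1-\lambda)^ta^t+\lambda^t\beta^t\big)^{1/t}=(a^{-q}+\beta^{-q})^{-1/q}.$$
The function $T$ is increasing and maps $\beta n^{-1/q}$ to $\beta(n+1)^{-1/q}$. Since $\|f_1\|\le1\le\beta$, the first assertion follows.

For the second, let $\beta'>\beta$ and $x_k=\beta'k^{-1/q}$. There is $\delta>0$ with $x_{k+1}-T(x_k)\ge\delta k^{-1-1/q}$ for all $k$. Choose $n_0$ so that $\varepsilon_n\le\delta n^{-1-1/q}$ for $n>n_0$. Then $\|f_{n_0+k}\|\le x_k$ by induction. □

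Integrating (1.1) pointwise shows that $\beta_t(L_t([0,1];Y))=\beta_t(Y)$.

For $Y=\mathbb R$ and $t=p\le2$, homogeneity reduces (1.1) to $y=1$, $x=-s$. If $s\notin[0,1]$, the constant $1$ suffices, by subadditivity of $v\mapsto v^{p-1}$. The remaining values of $s$ give the first line of (1.2).

For $p\ge2$, Ball, Carlen, and Lieb (1994) give
$$\tfrac12(\|x+y\|_p^2+\|x-y\|_p^2)\le\|x\|_p^2+(p-1)\|y\|_p^2 .$$
Hence $s\mapsto\|x+sy\|_p^2-(p-1)s^2\|y\|_p^2$ is concave and lies below its tangent at $0$. This is (1.1) with $\beta=\sqrt{p-1}$.

## 4. Tightness of the Greedy Constant

Sharpness of (1.1) concerns one step. To make Proposition 3.3 sharp, almost every step must be nearly extremal. The obstacle is that $S$ does not change, so an element supplied for one step is available at all the others.

**Theorem 4.1.** *Consider either of the following cases.*

1. *$X=L_t([0,1];Y)$, where $Y\neq\{0\}$ is smooth, $1<t\le2$, and $\beta=\beta_t(Y)\le\infty$.*
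2. *$X=L_p[0,1]$, where $p>2$, $t=2$, and $\beta=\sqrt{p-1}$.*

*For every $\beta'<\beta$ there is a countable normalized set $S\subset X$ of uniformly bounded functions, with $0\in\mathrm{co}\,S$, and a greedy sequence such that*
$$\lim_{n\to\infty}n^{1/q}\|f_n\|>\beta'.$$
*The sequence starts at an element of $S$ of least norm.*

The residuals will have the form $f_n=a_n(e_0+\eta_nZ_n)$. Here $e_0$ is fixed, $\eta_n$ is small, and $(Z_n)$ is a stationary process made of pulses that jump up and then decay slowly. The element intended for step $n$ starts a new pulse and lowers exactly those pulses that are then present. At any other step it lowers the wrong ones, and so it loses to the intended element.

### 4.1. Two Local Models

Let $\Omega$ be a copy of the probability space $[0,1]$. In each case we specify a space $X_0$, a unit vector $e_0$, a subspace $\mathcal V$ of bounded random variables, and a convex function $Q$ on $\mathcal V$.

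*Case 1.* For a finite-dimensional smooth space $Y_0$ to be chosen, set
$$X_0=\mathbb R\oplus_tL_t(\Omega;Y_0),\quad e_0=(1,0),\quad\mathcal V=L_\infty(\Omega;Y_0),\quad Q(V)=E\|V\|_{Y_0}^t .$$

*Case 2.* Set
$$X_0=L_p(\Omega),\quad e_0=1,\quad\mathcal V=\{V\in L_\infty:EV=0\},\quad Q(V)=(p-1)EV^2 .$$

Write $Q'(U)[V]$ for the directional derivative of $Q$, and let $F$ be the peak functional for $e_0+\eta U$. As $\eta\downarrow0$, uniformly for $U,V$ in $L_\infty$-bounded subsets of $\mathcal V$,

$$\|e_0+\eta U\|^t=1+\eta^t\big(Q(U)+o(1)\big),\tag{4.5}$$

$$F(e_0)=1+o(1),\qquad F(V)=t^{-1}\eta^{t-1}\big(Q'(U)[V]+o(1)\big).\tag{4.6}$$

In Case 1 these follow directly from the definition of the norm. In Case 2 they follow by expanding $(1+\eta U)^p$ and $(1+\eta U)^{p-1}$.

On such bounded sets, $Q$ is Lipschitz and $Q'(U)[V]$ is bounded. In both cases, $\|se_0+V\|$ is nondecreasing in $s$ for $s\ge\|V\|_\infty$.

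### 4.2. A Stationary Sequence

**Lemma 4.2.** *Given $\beta'<\beta$, one can choose $Y_0\subset Y\oplus_t\mathbb R$ in Case 1, a strictly stationary sequence $(Z_n)_{n\in\mathbb Z}$ in $\mathcal V$, an integer $L$, and numbers $0<c_0<c$ with the following properties. Put*
$$D_n=Z_{n+1}-Z_n,\qquad\Delta_j(u)=Q(Z_0+uD_j)-Q(Z_0).$$

*(a) $Q'(Z_1)[D_0]=c_0$.*

*(b) If $0<|j|\le L$, then $\inf_{u\ge0}(\Delta_j(u)-c_0u)>-c_0$.*

*(c) If $|j|>L$, then $D_j$ is independent of $Z_0$. The common function $\Delta_j=\Delta_\infty$ satisfies $\inf_{u\ge0}(\Delta_\infty(u)-cu)>-c_0$.*

*(d) $D_0$ takes finitely many values, with rational probabilities, and*

$$\Big(\frac{t-1}{c_0}\Big)^{1/q}\frac{c}{t\|D_0\|}>\beta'.\tag{4.7}$$

**Proof.** We first choose a strictly convex $C^1$ function $\varphi$ on $\mathbb R$, and write $H=\varphi(1)-\varphi(0)-\varphi'(0)$.

In Case 1, choose $x,y\in Y$ such that $\varphi(s)=\|x+sy\|^t$ satisfies $H^{1/t}>\beta'\|y\|$. Put $Y_0=\mathrm{span}\{x,y\}\oplus_t\mathbb R$, and replace $x,y$ by $(x,0),(y,\delta)$. For small $\delta>0$ the inequality persists, and $\varphi$ is now strictly convex. In Case 2, take $\varphi(s)=(p-1)s^2$, so that $H^{1/2}=\beta$.

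For $L\ge2$ define the pulse
$$w_i=1-i/L\quad(0\le i<L),\qquad w_i=0\quad\text{otherwise}.$$
Its increments $v_i=w_{i+1}-w_i$ are $1$ at $i=-1$, are $-1/L$ for $0\le i<L$, and vanish elsewhere. Set

$$\begin{aligned}\Phi_j(u)&=\sum_i\big[\varphi(w_i+uv_{i+j})-\varphi(w_i)\big]\\&=\big[\varphi(w_{-1-j}+u)-\varphi(w_{-1-j})\big]+\sum_{i=-j}^{L-1-j}\big[\varphi(w_i-u/L)-\varphi(w_i)\big].\end{aligned}\tag{4.8}$$

We first prove the analogues of (b) and (c) for these functions, with
$$\bar c=\varphi'(1)-\varphi'(0),\qquad\bar c_0=\Phi_0'(1)=\varphi'(1)-\frac1L\sum_{i=0}^{L-1}\varphi'(i/L).$$
The last sum is a left Riemann sum of a strictly increasing function. Therefore

$$0<\bar c-H<\bar c_0<\bar c,\qquad\bar c_0\to\bar c-H\quad(L\to\infty).\tag{4.9}$$

Let $u>0$. The first bracket in the second line of (4.8) is increasing in $w_{-1-j}$, so it is smallest for $j=0$. Each remaining bracket is strictly decreasing in $w_i$. For $j=0$ the summation runs over exactly the $L$ indices with $w_i>0$, and any other $j$ replaces some of these values by zero. Thus
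$$\Phi_j(u)>\Phi_0(u)\qquad(j\ne0,\ u>0).$$
Since $\Phi_0$ is convex and $\Phi_0(1)=0$, we have $\Phi_0(u)-\bar c_0u\ge-\bar c_0$. Each $\Phi_j$ vanishes at $0$ and grows like $u^t$. It follows that

$$\min_{u\ge0}(\Phi_j(u)-\bar c_0u)>-\bar c_0\qquad(j\ne0).\tag{4.10}$$

For $|j|>L$, all the values of $w$ in the second line of (4.8) vanish. Using convexity twice,
$$\Phi_j(u)\ge\varphi(u)-\varphi(0)-u\varphi'(0)\ge H+\bar c(u-1).$$
By (4.9),

$$\min_{u\ge0}(\Phi_j(u)-\bar cu)>-\bar c_0\qquad(|j|>L).\tag{4.11}$$

Finally, the weighted arithmetic–geometric mean inequality gives

$$\frac{\bar c}t=\frac1tH+\frac1q\,\frac{\bar c-H}{t-1}\ge H^{1/t}\Big(\frac{\bar c-H}{t-1}\Big)^{1/q}.\tag{4.12}$$

Now let $(\xi_i)$ be independent and identically distributed, and put $W_n=\sum_iw_i\xi_{n-i}$. Then
$$W_0+u(W_{j+1}-W_j)=\sum_i(w_i+uv_{i+j})\xi_{-i},$$
and $W_{j+1}-W_j$ is independent of $W_0$ for $|j|>L$.

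In Case 2, take Rademacher variables $\xi_i$ and $Z_n=W_n$. Then $\Delta_j=\Phi_j$, so (a)–(c) hold with $c_0=\bar c_0$ and $c=\bar c$. Also
$$\|D_0\|_p=\Big\|\xi_1-\frac1L\sum_{i=0}^{L-1}\xi_{-i}\Big\|_p\to1\qquad(L\to\infty).$$
By (4.9) and (4.12), (4.7) holds for large $L$.

In Case 1, let $\xi_i$ equal $1$ with a small rational probability $\theta$, and $0$ otherwise. Put $Z_n=x+W_ny$, $c_0=\Delta_0'(1)$, and $c=\theta\bar c$. For fixed $L$, two or more of the relevant $\xi_i$ are nonzero with probability $O(\theta^2)$. Hence, uniformly for bounded $u$,
$$\Delta_j(u)=\theta\Phi_j(u)+O(\theta^2),\qquad c_0=\theta\bar c_0+O(\theta^2),$$
$$\|D_0\|^t=\theta(1+L^{1-t})\|y\|^t+O(\theta^2).$$

Only finitely many distinct functions $\Phi_j$ and $\Delta_j$ occur. Choose $M$ with $\Phi_j(M)>\bar cM$ for all $j$. For small $\theta$, convexity gives $\Delta_j(u)>cu$ for $u\ge M$. On $[0,M]$ we use (4.10) and (4.11), and obtain (b) and (c).

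The powers of $\theta$ in (4.7) cancel. Letting $\theta\to0$ and then $L\to\infty$, its left side tends to a limit that is at least $H^{1/t}/\|y\|>\beta'$, by (4.12). So it suffices to fix $L$ large and then $\theta$ small. □

### 4.3. Construction of the Set

**Proof of Theorem 4.1.** Fix the data of Lemma 4.2. Choose $K$ with $2/3<\|D_0\|/K<1$, so close to $\|D_0\|$ that (4.7) remains true with $K$ in its place.

We shall define a decreasing positive sequence $(\eta_n)_{n\ge2}$, and set
$$\lambda_n=\frac{c\,\eta_n^t}t,\qquad a_n=\frac{c\,\eta_n^{t-1}}{tK},\qquad b_n=a_n\eta_n=\frac{\lambda_n}K,\qquad f_n=a_ne_0+b_nZ_n .$$
The initial value $\eta_2$ will be small. Unless otherwise stated, $o(1)$ refers to $\eta_2\to0$ and is uniform in all indices.

*Step 1: the residuals.* Given $\eta_n$ and $\kappa\in[0,2c_0]$, define $\eta_{n+1}$ by
$$a_{n+1}=a_n(1-\kappa\eta_n^t/t).$$
Both $\eta_{n+1}/\eta_n$ and $b_{n+1}/b_n$ equal $1+O(\eta_n^t)$. We have
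$$f_{n+1}-f_n=(a_{n+1}-a_n)e_0+b_nD_n+(b_{n+1}-b_n)Z_{n+1}.$$
By (4.6) and property (a), uniformly in $\kappa$,
$$F_{f_{n+1}}(f_{n+1}-f_n)=t^{-1}a_n\eta_n^t\big(c_0-\kappa+o(1)\big),$$
where the error tends to zero with $\eta_n$. The left side is continuous in $\kappa$. We may therefore choose $\kappa=\kappa_n=c_0+o(1)$ so that it vanishes. Then $f_{n+1}$ has least norm on the whole line through $f_n$ and $f_{n+1}$.

Since $\kappa_n\ge c_0/2$, we have $\eta_n\to0$, and hence $\kappa_n\to c_0$, as $n\to\infty$. From $a_n^q=(c/(tK))^q\eta_n^t$ we get
$$a_{n+1}^{-q}-a_n^{-q}\longrightarrow\frac{c_0}{t-1}\Big(\frac{tK}c\Big)^q .$$
As $\|f_n\|/a_n\to1$, it follows that

$$\lim_{n\to\infty}n^{1/q}\|f_n\|=\Big(\frac{t-1}{c_0}\Big)^{1/q}\frac c{tK}>\beta'.\tag{4.13}$$

*Step 2: the set.* For $n\ge2$ define $g_n$ by $f_{n+1}=(1-\lambda_n)f_n+\lambda_ng_n$. Explicitly,

$$g_n=r_ne_0+\frac{D_n+R_n}K,\qquad r_n=a_n\Big(1-\frac{\kappa_n}c\Big)>0,\tag{4.14}$$

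where $R_n=\lambda_nZ_n+(b_{n+1}/b_n-1)Z_{n+1}$ satisfies $\|R_n\|_\infty=o(1)$. In particular $2/3<\|g_n\|<1$.

By stationarity, $ED_0=0$. By (d), the law of $D_0$ is uniform on some finite list $(d_i)_{i\in\mathbb Z/k}$, with repetitions allowed, and $\sum d_i=0$. Let $I$ be uniform on $\mathbb Z/k$ and independent of $(Z_n)$. Put $h_i=d_{I+i}/K$. Each $h_i$ has the law of $D_0/K$, and $\sum_ih_i=0$.

Adjoin one more coordinate to $X_0$, by an $\ell_t$-sum in Case 1 and an $\ell_p$-sum in Case 2. The enlarged space embeds isometrically in $X$ by placing its summands on disjoint intervals, and this embedding preserves uniform boundedness. Let $z$ be a vector of norm $1/2$ in the new coordinate. Define
$$f_1=f_2+z,\qquad S=\{f_2+z,\ f_2-z\}\cup\{g_n:n\ge2\}\cup\{h_i:i\in\mathbb Z/k\}.$$
Then $S$ is normalized and uniformly bounded, and $0\in\mathrm{co}\,S$. Since $\|f_2\|=o(1)$, the element $f_1$ has least norm in $S$. It remains to show that $(f_n)$ is greedy.

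*Step 3: the first move.* The point of least norm on $[f_1,f_2-z]$ is $f_2$. If $g$ is one of the $g_m$ or $h_i$, then
$$\|(1-\lambda)f_1+\lambda g\|\ge\max\Big(\frac{1-\lambda}2,\ \frac{2\lambda}3-\|f_2\|\Big)\ge\frac14>\|f_2\|.$$
So the first move is greedy.

*Step 4: competition from the $g_m$ and $h_i$.* Let $n\ge2$, and put
$$\Psi_g(u)=b_n^{-t}\big(\|(1-u\lambda_n)f_n+u\lambda_ng\|^t-\|f_n\|^t\big).$$
Fix $M>1$ with $\Delta_j(M)>cM$ for all $j$. For $0\le u\le M$, (4.14) gives
$$(1-u\lambda_n)f_n+u\lambda_ng_m=a_n\Big(\big[1-u\lambda_n(1-r_m/a_n)\big]e_0+\eta_nV\Big),$$
where $\|V-Z_n-uD_m\|_\infty=o(1)$.

If $|m-n|\le L$, then $1-r_m/a_n=c_0/c+o(1)$. Using (4.5), stationarity, and $t\lambda_n=c\eta_n^t$, we obtain

$$\Psi_{g_m}(u)=\Delta_{m-n}(u)-c_0u+o(1).\tag{4.15}$$

If $|m-n|>L$, replacing $r_m>0$ by zero does not increase the norm. Hence

$$\Psi_{g_m}(u)\ge\Delta_\infty(u)-cu-o(1).\tag{4.16}$$

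The same bound holds for $h_i$, because $Kh_i$ is a copy of $D_0$ independent of $Z_n$.

Stationarity gives $\Delta_0(1)=0$. By (4.15), the intended move therefore has value

$$\Psi_{g_n}(1)=-c_0+o(1).\tag{4.17}$$

By (b) and (c), there is $\delta>0$, independent of $\eta_2$, such that
$$\Psi_g\ge-c_0+\delta-o(1)\quad\text{on }[0,M]$$
for every $g=g_m$ with $m\ne n$ and every $g=h_i$. Moreover, $\Psi_g$ is convex, vanishes at $0$, and is positive at $M$. It is therefore positive beyond $M$. For small $\eta_2$, all these competitors are strictly worse than the intended move, at every $n$.

*Step 5: competition from $f_2\pm z$.* Let $n\ge2$ and $F=F_{f_n}$. We have

$$\|(1-\lambda)f_n+\lambda(f_2\pm z)\|\ge\max\big(\lambda/2,\ \|f_n\|+\lambda F(f_2-f_n)\big).\tag{4.18}$$

By (4.6), for a constant $C$ independent of $n$ and $\eta_2$,
$$F(f_2-f_n)\ge\tfrac12(a_2-a_n)-C\eta_n^{t-1}(b_2+b_n).$$
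Since $b_n$ is a fixed multiple of $a_n^q$, the mean value theorem gives $b_2-b_n\le q\eta_2(a_2-a_n)$. For small $\eta_2$ we conclude that
$$F(f_2-f_n)\ge-2C\eta_n^{t-1}b_n=-2Ca_n\eta_n^t .$$
By (4.18), only $\lambda\le2\|f_n\|=o(1)$ can reduce the norm, and the reduction is then $o(1)\,a_n\eta_n^t$. By (4.17), the intended move reduces it by $(c_0/t+o(1))a_n\eta_n^t$, which is more.

Together with the minimality on $[f_n,g_n]$ from Step 1, this shows that $(f_n)$ is greedy. The theorem now follows from (4.13). □

### 4.4. Comparison with Optimal Approximants

**Corollary 4.3.** *For $1<p<\infty$,*
$$\lim_{n\to\infty}n^{1/q}G_{L_p}(n)=\sup_{S,\,(f_n)}\ \limsup_{n\to\infty}n^{1/q}\|f_n\|=\beta_p,$$
*where the supremum is over normalized sets in $L_p[0,1]$ and greedy sequences. The ratio $\beta_p/\alpha_p$ exceeds $1$ unless $p=2$. It tends to $2$ as $p\to1$ and to $\sqrt e$ as $p\to\infty$.*

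**Proof.** The identities follow from Proposition 3.3 and Theorem 4.1, with $Y=\mathbb R$ if $p\le2$. On $(1,2]$, the quantity $\beta_p^p$ decreases strictly from the limit $2$ to the value $1$ (Pinelis 2015, Proposition 1.8 of the arXiv version). For $p>2$, integration by parts and Jensen's inequality give
$$\alpha_p^p=(p-1)E|N|^{p-2}<(p-1)\alpha_p^{p-2},$$
so $\alpha_p<\beta_p$. Stirling's formula gives $\alpha_p\sim\sqrt{p/e}$. □

**Corollary 4.4.** *Let $Y\ne\{0\}$ be smooth and $X=L_t([0,1];Y)$. Then $n^{1/q}G_X(n)\to\beta_t(Y)$. For $t=2$, the limit is $1$ if and only if $Y$ is a Hilbert space.*

**Proof.** The first assertion follows in the same way. Hilbert spaces have $\beta_2=1$. Conversely, if $\beta_2(Y)=1$, adding (1.1) for $y$ and $-y$ gives $\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2\|y\|^2$. Applying this to $x+y$ and $x-y$ gives the reverse inequality, so the parallelogram law holds. □

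## A. Optimal Approximants for Fixed $n$

For $1<p<2$ and $n\ge2$, the bound $\|\mathrm{co}_nS\|\le n^{-1/q}$ fails for some normalized $S\subset L_p$.

Let $\xi_i$ be independent Bernoulli variables with mean $\theta$, and let $S$ consist of the functions $(\xi_i-\theta)/\|\xi_i-\theta\|_p$. By the law of large numbers, $0\in\overline{\mathrm{co}}\,S$. As in Theorem 2.1, an average of $n$ distinct elements is optimal. Thus, as $\theta\to0$,
$$n^p\|\mathrm{co}_nS\|^p=\frac{E|\sum_{i\le n}\xi_i-n\theta|^p}{E|\xi_1-\theta|^p}=\frac{n\theta+n^p\theta^p+O(\theta^2)}{\theta+\theta^p+O(\theta^2)}.$$
This exceeds $n$ for small $\theta$.

For $p<2$, the comparison in Table 1 is therefore one in which $S$ is fixed before $n$ tends to infinity. By Corollary 4.3, the greedy constant is the same whether or not $S$ may depend on $n$.
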